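\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H^{d-1}}
\newcommand{\bn}{\mathbf n}
\newcommand{\be}{\mathbf e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Rates for S-SOS: Exact Asymptotics of the\\ Stochastic Sum-of-Squares Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric polynomial optimization asks for the minimum $c^*(\omega)=\min_x f(x,\omega)$ as a function of a random parameter $\omega$. The stochastic sum-of-squares (S-SOS) hierarchy computes polynomial lower bounds on $c^*$. For trigonometric polynomials, Zhu, Oster and Khoo bounded its expected error at level $s$ by $O(\ln s/s)$. We determine the true rates in every dimension. The error is $o(1/s)$ for every noise distribution, and $O(s^{-2+1/q})$ if the distribution has a density in $L^q$. Neither rate can be improved. For a continuous positive density and every $f$, we prove that $s^2$ times the error converges, and we compute the limit: it is an explicit integral of the jump of $\nabla c^*$ over the set where $c^*$ is not differentiable. To this order, the semidefinite program is as accurate as the best polynomial lower bound of the same degree.
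\end{abstract}

\section{Introduction}

A local solver can find a minimizer of a nonconvex function, but it cannot certify that no better point exists. Sum-of-squares (SOS) methods supply such certificates. If $f-c$ is a sum of squares of polynomials of degree at most $s$, then $c\le\min f$, and the largest such constant $c$ is the value of a semidefinite program (SDP) \cite{Las01,Par}. The accuracy of this bound is now well understood. The error is $O(1/s^2)$ on the sphere, the cube and the torus \cite{FF,LS,BR}, and the optimal worst-case rate $1/s^4$ under a constraint qualification was recently announced in \cite{Blo}.

Less is known when the objective $f(x,\omega)$ depends on a parameter $\omega\sim\nu$. The constant $c$ then becomes a polynomial $c(\omega)$, and one maximizes its mean. This is Lasserre's ``joint+marginal'' hierarchy \cite{Las10}, called S-SOS by Zhu, Oster and Khoo \cite{ZOK}. Their main theorem bounds the expected distance to $c^*(\omega)=\min_xf(x,\omega)$ by $O(\ln s/s)$ for trigonometric polynomials. To our knowledge this has remained the best bound for the hierarchy. Results for a fixed polynomial do not apply directly, because $c^*$ is usually not smooth and the polynomial $f-c$ to be certified changes with $s$ (see Appendix~\ref{app:related} for related work).

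\textbf{Contributions and outline.}
We find the optimal convergence rates of S-SOS and the leading term of its error. Section~\ref{sec:formulation} recalls the hierarchy. Theorem~\ref{thm:rates} replaces $\ln s/s$ by $o(1/s)$ for arbitrary $\nu$ and by $1/s^2$ for bounded densities, and gives matching lower bounds. Our main result, Theorem~\ref{thm:exact}, shows that for a continuous density $\rho$ that is positive almost everywhere, the error equals
\[
\frac1{96\,s^2}\int_\Gamma J\,\|\bn\|_1^2\,\rho\dd\cH+o(s^{-2}).
\]
Here $\Gamma$ is the set where $c^*$ is not differentiable, $\bn$ is its unit normal, and $J$ is the size of the jump of $\nabla c^*$. Nothing is assumed about the minimizers of $f$, which may be degenerate or form a continuum. In particular, the rate $1/s^4$ does not extend to parametric problems. Proposition~\ref{prop:exp} adds that convergence is exponential when the minimizer is always unique and nondegenerate. Section~\ref{sec:examples} works out examples. Complete proofs are in Appendix~\ref{app:proofs}.

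\section{Stochastic Sum-of-squares (S-SOS)}

\subsection{Notation}

Let $\T=\R/\Z$, $X=\T^n$ and $\Omega=\T^d$, with $n,d\ge1$. Functions on a torus are identified with periodic functions. A distribution on a compact subset of $\R^d$ is replaced by its image in $\Omega$. For real $t\ge0$, let $\cP^t$ be the space of real trigonometric polynomials whose frequencies satisfy $\|k\|_1\le t$. Let $\Sigma_t$ be the cone of sums of squares of elements of $\cP^t(X\times\Omega)$. This cone is closed and convex, and $\Sigma_t\Sigma_{t'}\subset\Sigma_{t+t'}$. We write $|\cdot|$ for the Euclidean norm and $\cH$ for Hausdorff measure, which is counting measure when $d=1$.

\subsection{Formulation of the hierarchy}\label{sec:formulation}

Fix an integer $r\ge1$, an objective $f\in\cP^{2r}(X\times\Omega)$ and a probability measure $\nu$ on $\Omega$. The lower bounds that can be certified at level $t$ form the set
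\[
\cF_t=\cF_t(f)=\{c\in\cP^{2t}(\Omega):\ f-c\in\Sigma_t\}.
\]
The degree-$2s$ S-SOS program has value $p^*_{2s}=\sup_{c\in\cF_s}\int c\dd\nu$, and its target is $p^*=\int c^*\dd\nu$. We study the error
\[
\cE_s(f,\nu)=p^*-p^*_{2s}=\inf_{c\in\cF_s}\int(c^*-c)\dd\nu ,
\]
which is the quantity bounded in \cite[Theorem 2.1]{ZOK}. Every $c\in\cF_s$ satisfies $c\le c^*$. Hence $\cE_s$ is at least the error of the best polynomial lower bound,
\[
\cE^{\rm pol}_s(f,\nu)=\inf\Big\{\int(c^*-c)\dd\nu:\ c\in\cP^{2s}(\Omega),\ c\le c^*\Big\}.
\]

\subsection{Convergence of S-SOS}

The error is governed by the singularities of $c^*$, so we describe these first. Put $A=\max\|\nabla^2_\omega f\|_{\rm op}$ and
\[
\partial c^*(\omega)=\operatorname{conv}\{\nabla_\omega f(x,\omega):f(x,\omega)=c^*(\omega)\},\qquad
J=\operatorname{diam}\partial c^*,\qquad\Gamma=\{J>0\}.
\]
The next proposition combines standard facts (Appendix~\ref{app:reg}).

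\begin{proposition}[Regularity of $c^*$]\label{prop:reg}\leavevmode
\begin{enumerate}
\item[(a)] The function $c^*$ is Lipschitz, and $c^*-\frac A2|\omega|^2$ is concave on $\R^d$. The set where $c^*$ is not differentiable is $\Gamma$.
\item[(b)] $\Omega$ is a finite disjoint union of smooth submanifolds, called strata, on each of which $c^*$ and $J$ are smooth. The union $Z$ of the strata of dimension less than $d$ is closed. The union $S$ of the strata of dimension $d-1$ is a smooth hypersurface, relatively open in $Z$.
\item[(c)] For $b\in S$, the set $\partial c^*(b)$ is a point or a segment parallel to the unit normal $\bn(b)$, and it depends continuously on $b\in S$. There is $w\in L^1(\Omega)$ such that, as distributions,
\begin{equation}\label{eq:laplace}
-\Delta c^*=J\,\cH|_S+w\dd\omega .
\end{equation}
\end{enumerate}
\end{proposition}

Since $\Gamma\subset Z$ and $\cH(Z\setminus S)=0$, the normal $\bn$ is defined up to sign at $\cH$-almost every point of $\Gamma$.

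\subsubsection{From $o(1/s)$ to $1/s^2$ convergence using a smoothing of $c^*(\omega)$}

\begin{theorem}[Optimal rates for S-SOS]\label{thm:rates}
There is a constant $C$, depending only on $n$ and $d$, such that the following hold.
\begin{enumerate}
\item[(i)] For $s\ge Cr$ and every $\nu$, we have $\cE_s(f,\nu)\le C\|f\|_\infty\,r/s$. If $\nu$ has a density $\rho\in L^q$ with $1\le q\le\infty$, then
\[
\cE_s(f,\nu)\le C\|f\|_\infty\|\rho\|_q\,(r/s)^{2-1/q}.
\]
\item[(ii)] For every fixed $f$ and $\nu$, we have $\cE_s(f,\nu)=o(1/s)$.
\item[(iii)] These rates are optimal for $f_0=\cos(2\pi x_1)\sin(2\pi\omega_1)$. For all $s$ and $q$ there is a density with $\|\rho\|_q\le2$ and $\cE_s(f_0,\nu)\ge s^{-2+1/q}/(96\pi)$. For every positive sequence $a_s\to0$ there is a single $\nu$ with $\cE_s(f_0,\nu)\ge a_s/s$ for infinitely many $s$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
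We use the operator $T$ of \cite{FF,LS,BR}, which convolves with a squared kernel and so maps nonnegative functions to sums of squares. In \cite{ZOK} it is inverted on $f$ minus an approximation of $c^*$ of growing degree. We invert it on $f$ alone. This shows that $Tc^*-O(s^{-2})$ is feasible. The difference $c^*-Tc^*$ is $O(1/s)$ uniformly. It is $O(1/s^2)$ in $L^1$, because the Hessian of $c^*$ is a finite measure. For (ii) we combine this lower bound with a second one that is more accurate on large compact subsets of the strata. See Appendices~\ref{app:rates} and~\ref{app:littleo}.
\end{proof}

\subsubsection{The exact $1/s^2$ term using local certificates}

\begin{theorem}[Exact asymptotics of S-SOS]\label{thm:exact}
Let $f$ be any real trigonometric polynomial on $X\times\Omega$. Let $\nu$ have a bounded density $\rho$ that is continuous at $\cH$-almost every point of $\Gamma$, and put
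\[
I(f,\rho)=\frac1{96}\int_\Gamma J\,\|\bn\|_1^2\,\rho\dd\cH<\infty .
\]
If $\rho>0$ Lebesgue-almost everywhere, then
\[
\lim_{s\to\infty}s^2\,\cE_s(f,\nu)=\lim_{s\to\infty}s^2\,\cE_s^{\rm pol}(f,\nu)=I(f,\rho).
\]
Without the positivity assumption we still have $\limsup s^2\cE_s\le I(f,\rho)$, and $\liminf s^2\cE_s^{\rm pol}>0$ whenever $I(f,\rho)>0$. Thus $\cE_s=\Theta(s^{-2})$ if $I(f,\rho)>0$, and $\cE_s=o(s^{-2})$ otherwise.
\end{theorem}

\begin{proof}[Proof outline]
For the upper bound we patch together three kinds of certificate. Away from $Z$ we approximate $f-c^*$ by squares of smooth functions, with error $o(s^{-2})$. Within distance $O(1/s)$ of most of $\Gamma$, we reduce the problem to majorizing $|\sin2\pi u|$ in one variable, where nonnegative polynomials are sums of squares. On the remaining set we use the certificate of Theorem~\ref{thm:rates}. An SOS partition of unity joins the three and consumes an arbitrarily small fraction of the degree.

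For the lower bound we test $c^*-c$ against a weight that oscillates across $\Gamma$ slightly faster than a polynomial of degree $2s$ can. Only the jump of $\nabla c^*$ contributes. See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

\subsubsection{Exponential convergence using analytic squares}

In \cite{ZOK}, exponential convergence is observed numerically on an example with a unique nondegenerate minimizer. In the periodic setting this condition always suffices (Appendix~\ref{app:exp}).

\begin{proposition}\label{prop:exp}
Suppose that for every $\omega$ the function $f(\cdot,\omega)$ has a unique minimizer, at which $\nabla_x^2f\succ0$. Then there are $C,\kappa>0$, depending only on $f$, such that $\cE_s(f,\nu)\le Ce^{-\kappa s}$ for all $\nu$ and all $s\ge C$.
\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{Simple trigonometric functions}

Let $\nu$ be uniform and $f=\cos(2\pi x_1)\sin(2\pi k\cdot\omega)$, with $k\in\Z^d\setminus\{0\}$. Then $c^*=-|\sin(2\pi k\cdot\omega)|$. The set $\Gamma$ has measure $2|k|$, and on it $J=4\pi|k|$ and $\bn=k/|k|$. Therefore
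\[
\cE_s\sim\frac{\pi\|k\|_1^2}{12\,s^2}.
\]
This also shows that the factor $r^2$ in Theorem~\ref{thm:rates}(i) is needed when $q=\infty$.

For $d=2$, consider instead $f=\cos(2\pi x_1)\sin(2\pi\omega_1)+\sin(2\pi x_1)\sin(2\pi\omega_2)$. Now $c^*=-(\sin^22\pi\omega_1+\sin^22\pi\omega_2)^{1/2}$ is singular at only four points, so $\cE_s=o(s^{-2})$.

\subsection{Algebraic polynomials on a box}

Let $P$ be a polynomial in $z\in[-1,1]^{n+d}$. Consider the parametric hierarchy with certificates $\sum_Q\sigma_Q\prod_{j\in Q}(1-z_j^2)$, where each $\sigma_Q$ is SOS and each term has degree at most $2s$. As in \cite[Section 2.2]{BR}, substitute $z_j=\cos2\pi u_j$, and lift $\nu$ symmetrically. These certificates become elements of $\Sigma_s$. Conversely, averaging an element of $\Sigma_s$ over the sign changes of the $u_j$ gives such a certificate. The two hierarchies thus have the same value, and our theorems apply.

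The uniform distribution on $[-1,1]^d$ lifts to the density $\prod_j\frac\pi2|\sin2\pi\omega_j|$, which satisfies all the hypotheses of Theorem~\ref{thm:exact}. For example, $P(x,\omega)=x\omega$ with uniform noise has error asymptotic to $\pi^2/(24s^2)$.

\section{Discussion}

For regular noise, the $s^{-2}$ term of the S-SOS error comes entirely from hypersurfaces across which the global minimizer jumps. It is the cost of representing $c^*$ by a polynomial. A stronger positivity certificate cannot reduce it, so a faster method must change the class of lower-bounding functions.

Some questions remain. We have not identified the limit when $\rho$ vanishes on a set of positive measure, or the exact order when $I(f,\rho)=0$. Our arguments also do not cover the cluster basis of \cite{ZOK}, or feasible sets that depend on $\omega$.

\appendix
\section{Appendix / supplemental material}

\subsection{Notation}

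For $B\subset\Omega$, we write $|B|$ for Lebesgue measure and $B^h=\{\omega:\dist(\omega,B)\le h\}$. The variable $y$ of a convolution kernel ranges over the unit cube centred at $0$. The symbol $O(N^{-\infty})$ means $O(N^{-j})$ for every $j$. Unless stated otherwise, $C$ may depend on $f$, $n$, $d$ and, for a bounded density, on $\|\rho\|_\infty$. Constants written $C_\eta$ may also depend on auxiliary choices, but never on the level of the hierarchy.

\subsection{Related work}\label{app:related}

\subsubsection{Sum-of-squares convergence rates}
The kernel method is due to Fang and Fawzi \cite{FF} and was adapted to the cube and the torus in \cite{LS,BR}. Ta and Tran \cite{TT}, working on quantum channel coding, apply a squared kernel directly to nonpolynomial slack functions and then correct the low-degree data. Lemma~\ref{lem:kernel}(a) rests on the same principle. Truncating the Fourier series of smooth square roots, including matrix square roots, comes from \cite{WBR,BR}. The localization in Lemma~\ref{lem:smooth} is an elementary relative of the arguments of Melin \cite{Mel} and Fefferman and Phong \cite{FP}. We do not use the results of \cite{Blo}.

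\subsubsection{Parametric polynomial optimization}
Lasserre \cite{Las10} proved convergence without a rate. Besides their $\ln s/s$ theorem, Zhu, Oster and Khoo \cite{ZOK} give an $O(1/s^2+1/s_p)$ bound for $d=1$. That bound concerns a different scheme, which solves a separate SDP at each of $s_p$ grid points. Bach \cite{Bach} studies related min-max relaxations. Rates for generalized moment problems are derived from effective Positivstellens\"atze in \cite{STL,GM}. The second of these assumes that the dual optimum is attained, whereas $c^*$ is generally not a polynomial.

\subsubsection{One-sided approximation}
In one variable, the order $s^{-2}$ for functions whose derivative has bounded variation goes back to Ganelius \cite{Gan}. Extremal polynomials are classically obtained by Hermite interpolation at quadrature nodes \cite{BD}, as in Lemma~\ref{lem:major}, and sharp constants for truncated powers are known \cite{MM,Lit}. The number $1/96$ has its origin in this theory. What Theorem~\ref{thm:exact} adds is the formula for curved singular sets in any dimension, and its attainment by SOS certificates in $(x,\omega)$ of the same degree.

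\subsection{Proofs}\label{app:proofs}

\subsubsection{Regularity of the optimal lower bound}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
(a) The functions $f(x,\cdot)$ are uniformly Lipschitz, and the functions $f(x,\cdot)-\frac A2|\cdot|^2$ are concave. Both properties pass to the minimum. By Danskin's theorem \cite[Section 3.4]{CS}, the directional derivative of $c^*$ at $b$ is $y\mapsto\min_{p\in\partial c^*(b)}p\cdot y$. It is linear exactly when $J(b)=0$. For later use, Taylor's formula at the minimizers gives
\begin{equation}\label{eq:semiconcave}
c^*(b+y)\le c^*(b)+\min_{p\in\partial c^*(b)}p\cdot y+\tfrac A2|y|^2\qquad(y\in\R^d).
\end{equation}

(b) Embed the tori in Euclidean space by sines and cosines. By the Tarski--Seidenberg theorem, $c^*$ and $J$ are semialgebraic. We use the stratification theorem \cite[Chapters 2, 8, 9]{BCR}: the domain of finitely many semialgebraic functions has a finite partition into smooth submanifolds on which the functions are smooth, such that the closure of each stratum consists of that stratum and strata of lower dimension. It follows that $Z$ is closed and that each stratum of dimension $d-1$ is open in $Z$.

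(c) Let $b\in S$. Since $c^*$ is Lipschitz and $c^*|_S$ is smooth, the directional derivative at $b$ is linear on the tangent space. All elements of $\partial c^*(b)$ therefore have the same tangential component. The map $\partial c^*$ has a closed graph and $J$ is continuous on $S$. So if $b_j\to b$ in $S$, every Hausdorff limit of $\partial c^*(b_j)$ is a subsegment of $\partial c^*(b)$ of full length. This proves continuity.

By (a), $u=\nabla c^*$ has bounded variation. For such a function, $Du$ vanishes on $\cH$-null sets and $Du|_S=(u^+-u^-)\otimes\bn\,\cH|_S$, where $u^\pm$ are the one-sided approximate limits \cite[Lemma 3.76, Theorem 3.77]{AFP}. The rescalings $(c^*(b+hy)-c^*(b))/h$ converge to the directional derivative as $h\downarrow0$. By concavity their gradients converge almost everywhere, and they are bounded. Hence $u^\pm(b)$ are the endpoints of $\partial c^*(b)$, with $u^+-u^-=-J\bn$. Since $c^*$ is smooth off $Z$, taking the trace gives \eqref{eq:laplace}.
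\end{proof}

\subsubsection{Lemmas on constructing certificates}

Let $m=n+d$. For $t\ge1$, let $D$ be the Dirichlet kernel of degree $L=\lfloor t/(3m)\rfloor$, and put $\kappa_t=D^6/\int_\T D^6$. We have $|D(u)|\le\min\{2L+1,1/(2|u|)\}$ for $|u|\le\frac12$, and $\int D^6\ge C^{-1}(2L+1)^5$. Thus $\kappa_t(u)\le Ct(1+t|u|)^{-6}$. Define
\[
K_t(\omega)=\prod_{j=1}^d\kappa_t(\omega_j),\qquad
\mathbf K_t(x,\omega)=K_t(\omega)\prod_{i=1}^n\kappa_t(x_i),\qquad T_tg=\mathbf K_t*g .
\]
Both kernels are even probability densities, and all their translates lie in $\Sigma_t$. So $T_tg\in\Sigma_t$ for every continuous $g\ge0$. Moreover
\begin{equation}\label{eq:moments}
\int|y|^jK_t(y)\dd y\le Ct^{-j}\qquad(0\le j\le4),
\end{equation}
and likewise for $\mathbf K_t$, with $C$ depending only on $m$.

\begin{lemma}\label{lem:kernel}
There are $\gamma\in(0,1)$ and $C_0$, depending only on $m$, such that the following hold.
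\begin{enumerate}
\item[(a)] If $1\le N\le\gamma t$ and $g\in\cP^{2N}(X\times\Omega)$, then $K_t*(\min_xg)-C_0N^2t^{-2}\|g\|_\infty\in\cF_t(g)$.
\item[(b)] Let $r\le N\le\gamma t$. If $\sigma\in\Sigma_N$ and $g:\Omega\to\R$ satisfy $|f-g-\sigma|\le\epsilon$ everywhere, then some $c\in\cF_t$ satisfies $|c-g|\le5\epsilon$.
\item[(c)] If $z\mapsto c_z\in\cF_{t'}$ is bounded and measurable on $\Omega$, then $c(\omega)=\int K_t(\omega-z)c_z(\omega)\dd z$ belongs to $\cF_{t+t'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $T_t$ preserves $\cP^{2N}$. On this space, evenness of the kernel, \eqref{eq:moments} and Bernstein's inequality give
\[
\|g-T_tg\|_\infty\le Ct^{-2}\|\nabla^2g\|_\infty\le\tfrac12C_0N^2t^{-2}\|g\|_\infty .
\]
Choose $\gamma$ with $C_0\gamma^2\le1$. By the Neumann series, $T_t$ is invertible on $\cP^{2N}$, with $\|T_t^{-1}\|\le2$ and $\|T_t^{-1}-\mathrm{Id}\|\le C_0N^2t^{-2}$.

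(a) The function $T_t^{-1}g-\min_xg+C_0N^2t^{-2}\|g\|_\infty$ is continuous and nonnegative. Apply $T_t$ to it.

(b) Put $\tilde g=(f-\sigma)(0,\cdot)$ and $e=f-\sigma-\tilde g$. Both lie in $\cP^{2N}$, with $|\tilde g-g|\le\epsilon$ and $|e|\le2\epsilon$. Hence $e+4\epsilon=T_t(T_t^{-1}e+4\epsilon)\in\Sigma_t$. Take $c=\tilde g-4\epsilon$.

(c) The function $f-c=\int K_t(\cdot-z)(f-c_z)\dd z$ is an average of elements of the closed convex cone $\Sigma_{t+t'}$.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $F\in C^\infty(\T^m)$ is nonnegative, there are $\sigma_N\in\Sigma_N$ with $\|F-\sigma_N\|_\infty=O(N^{-9/4})$.
\end{lemma}

\begin{proof}
Constants here depend on $F$. Let $N$ be large and $h=1/\lceil N^{9/10}\rceil$. Fix $\psi\in C_c^\infty((-1,1)^m)$ with $\sum_{j\in\Z^m}\psi(\cdot-j)^2=1$. For the $h^{-m}$ points $a$ of the grid of mesh $h$, put $\psi_a=\psi((\cdot-a)/h)$, so that $F=\sum_a\psi_a^2F$. We approximate each term by squares of functions $u$ satisfying
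\begin{equation}\label{eq:symbol}
\|\partial^\alpha u\|_\infty\le C_\alpha h^{-|\alpha|}\qquad\text{for all multi-indices }\alpha .
\end{equation}
Nonnegativity and Taylor's formula give $|\nabla F|^2\le CF$, so $\sqrt F$ is Lipschitz. Hence there is a constant $M$ such that $F(a)\ge Mh^2$ implies $F\ge h^2$ on $\supp\psi_a$.

Suppose first that $F(a)\ge Mh^2$. On $\supp\psi_a$ we have $|\partial^\alpha F|\le C_\alpha Fh^{-|\alpha|}$. For $|\alpha|=1$ this follows from the gradient bound, and for $|\alpha|\ge2$ from $F\ge h^2$. By the chain rule, $u=\psi_a\sqrt F$ satisfies \eqref{eq:symbol}.

Suppose next that $F(a)<Mh^2$, so that $|\nabla F(a)|\le Ch$. Let $Q(y)$ be the second-order Taylor polynomial of $F(a+y)$. Then $Q(y)\ge-C|y|^3$. Adding this inequality at $y$ and $-y$, with $|y|=\sqrt h$, gives $\nabla^2F(a)\succcurlyeq-C\sqrt h\,\mathrm{Id}$. Therefore we also have $Q(y)\ge-Ch|y|-C\sqrt h|y|^2$. Using the first bound for $|y|\le\sqrt h$ and the second otherwise, we obtain
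\[
Q(y)+C\sqrt h\,|y|^2\ge0\qquad(y\in\R^m).
\]
This quadratic is a sum of $m+1$ squares of affine functions with bounded coefficients. Their products with $\psi_a$ satisfy \eqref{eq:symbol}. On $\supp\psi_a$, the quadratic differs from $F$ by $O(h^{5/2})$.

Thus $F=\sum u^2+O(h^{5/2})$, with $O(h^{-m})$ functions $u$. By \eqref{eq:symbol}, $|\hat u(k)|\le C_j(h|k|)^{-j}$ for all $j$. Since $hN\ge N^{1/10}/2$, truncating each $u$ to $\cP^N$ changes the sum by $O(N^{-\infty})$. Finally, $h^{5/2}\le N^{-9/4}$.
\end{proof}

\subsubsection{Convergence at $s^{-2+1/q}$ rate}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(i)]
In this proof $C$ depends only on $n$ and $d$. For $t\ge r/\gamma$, Lemma~\ref{lem:kernel}(a) gives
\[
c_t^0:=K_t*c^*-C_0r^2t^{-2}\|f\|_\infty\in\cF_t,\qquad E_t^0:=c^*-c_t^0\ge0 .
\]
By Bernstein's inequality, $c^*$ has Lipschitz constant at most $Cr\|f\|_\infty$, and $A\le Cr^2\|f\|_\infty$. So \eqref{eq:moments} gives $\|E_t^0\|_\infty\le C\|f\|_\infty r/t$.

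By Proposition~\ref{prop:reg}(a), $A\,\mathrm{Id}-D^2c^*$ is a positive semidefinite matrix-valued measure on $\Omega$. Let $\mu$ be its trace. Periodicity gives $\mu(\Omega)=Ad$, and we have $-y^T(D^2c^*)y\le|y|^2\mu$ for every $y$. For a Borel set $B$, Taylor's formula in the sense of distributions yields
\[
\int_B\big(2c^*(\omega)-c^*(\omega+y)-c^*(\omega-y)\big)\dd\omega\le|y|^2\int_{-1}^1(1-|u|)\,\mu(B+uy)\dd u\le|y|^2\mu(B^{|y|}).
\]
Integrating against the even kernel $K_t$, we get
\begin{equation}\label{eq:local0}
\int_BE_t^0\dd\omega\le\frac12\int K_t(y)|y|^2\mu(B^{|y|})\dd y+C_0r^2t^{-2}\|f\|_\infty|B| .
\end{equation}
With $B=\Omega$ this gives $\|E_t^0\|_1\le C\|f\|_\infty r^2/t^2$. Take $t=s$. The first claim follows from the uniform bound. The second follows from H\"older's inequality, $\int E_s^0\rho\le\|\rho\|_q\|E_s^0\|_1^{1-1/q}\|E_s^0\|_\infty^{1/q}$.
\end{proof}

We record a local form of this estimate. Splitting the integral in \eqref{eq:local0} at $|y|=h$ and using the third moment of $K_t$ gives
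\begin{equation}\label{eq:local}
\int_BE_t^0\dd\omega\le\frac C{t^2}\Big(\mu(B^h)+|B|+\frac1{th}\Big)\qquad(h>0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(iii)]
Here $c^*=-|\sin2\pi\omega_1|$. Its Fourier coefficient at $j\neq0$ is $2/(\pi(j^2-1))$ for even $j$ and zero for odd $j$. Let $\Phi_s(\omega_1)$ be the Fej\'er kernel of degree $2s$. It is a probability density with $\Phi_s\le\Phi_s(0)=2s+1\le3s$. Its Fourier coefficients are nonnegative, and those of even index sum to $\frac12(\Phi_s(0)+\Phi_s(\frac12))\ge s$.

The function $\Psi=\Phi_s\cos(12\pi s\omega_1)$ has frequencies $4s\le|j|\le8s$, and $\Psi\le\Phi_s$. So for every $c\in\cP^{2s}(\Omega)$ with $c\le c^*$,
\[
\int(c^*-c)\Phi_s\ge\int(c^*-c)\Psi=\int c^*\Psi\ge\frac{2s}{\pi(8s)^2}=\frac1{32\pi s}.
\]
For the first claim take $\rho=1-\vartheta+\vartheta\Phi_s$ with $\vartheta=(3s)^{-1+1/q}$. Since $\|\Phi_s\|_q\le1/\vartheta$, we have $\|\rho\|_q\le2$. For the second claim choose $s_1<s_2<\cdots$ with $a_{s_j}\le2^{-j}/(32\pi)$, and take the density $\sum_{j\ge1}2^{-j}\Phi_{s_j}$.
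\end{proof}

\subsubsection{Convergence at $o(1/s)$ rate}\label{app:littleo}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(ii)]
Fix $\eta>0$. In each stratum $S_i$, of any dimension, choose a compact set $G_i$ so that $G=\bigcup_iG_i$ satisfies $\nu(\Omega\setminus G)<\eta$. Choose disjoint open neighbourhoods $U_i\supset G_i$ and smooth maps $\pi_i:U_i\to S_i$ that fix $G_i$ pointwise. Let $0\le\psi_i\in C_c^\infty(U_i)$ equal $1$ on $G_i$. The functions
\[
g=\sum_i\psi_i\,(c^*\circ\pi_i),\qquad F(x,\omega)=\sum_i\psi_i(\omega)\big[f(x,\pi_i\omega)-c^*(\pi_i\omega)\big]
\]
are smooth, with $F\ge0$ and $g=c^*$ on $G$.

Expand $f-g-F=\sum_jv_j(\omega)h_j(x)$, where the $h_j$ are the constant $1$ and the sines and cosines forming a basis of $\cP^{2r}(X)$. The $v_j$ are smooth and vanish on $G$, and $H=\sum_jh_j^2$ is a constant. Put $\Lambda=Hs/\eta$ and $g_s=g-\Lambda\sum_jv_j^2-\eta/(4s)$. Then
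\[
f-g_s=F+\Lambda\sum_j\Big(v_j+\frac{h_j}{2\Lambda}\Big)^2 .
\]
Let $N=\gamma s/2$. Apply Lemma~\ref{lem:smooth} to $F$, and truncate the $v_j$ to $\cP^N$ at a cost of $O(s^{-\infty})$. Lemma~\ref{lem:kernel}(b) then gives $c^1\in\cF_{s/2}$ with $\|c^1-g_s\|_\infty=O(s^{-9/4})$. The functions $c^*-g$ and $v_j$ are Lipschitz and vanish on $G$. Writing $D_s(\omega)=s\dist(\omega,G)$, we obtain for large $s$
\[
0\le s(c^*-c^1)\le\eta+C_\eta(D_s+D_s^2).
\]

Let $\chi=K_{s/2}*1_{\{D_s\le1/\eta\}}$ and $c=\chi c^1+(1-\chi)c^0_{s/2}$. By Lemma~\ref{lem:kernel}(c), $c\in\cF_s$. Moreover
\[
s(c^*-c)\le\chi\big(\eta+C_\eta(D_s+D_s^2)\big)+C(1-\chi).
\]
On $G$, \eqref{eq:moments} gives $1-\chi\le C\eta$, so the right side is at most $C\eta$. Where $D_s\ge2/\eta$, \eqref{eq:moments} gives $\chi\le CD_s^{-3}$. So the first term is bounded uniformly in $s$ and tends to zero pointwise off $G$. By dominated convergence,
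\[
\limsup_{s\to\infty}s\,\cE_s\le C\eta+C\nu(\Omega\setminus G)\le2C\eta .
\]
Since $C$ does not depend on $\eta$, the claim follows.
\end{proof}

\subsubsection{The exact constant: upper bound}\label{app:upper}

Define the measure $\lambda=\frac1{96}J\|\bn\|_1^2\,\cH|_S$. It is finite by \eqref{eq:laplace}, and $I(f,\rho)=\int\rho\dd\lambda$. The set $\Gamma_0=\Gamma\cap S$ is open in $S$, and \eqref{eq:laplace} also gives $\mu(Z\setminus\Gamma_0)=0$.

\begin{lemma}\label{lem:major}
For integers $N\ge1$ there are uniformly bounded, $\frac12$-periodic $M_N\in\cP^{4N}(\T)$ with $M_N(u)\ge|\sin2\pi u|$ and
\[
\int_0^1\big(M_N(u)-|\sin2\pi u|\big)\dd u=\frac\pi{48N^2}+O(N^{-4}).
\]
\end{lemma}

\begin{proof}
At the nodes $u_j=(j+\frac12)/(4N)$, $0\le j<4N$, the function $\sin^22\pi u$ takes $N$ distinct positive values. Let $H$ be the polynomial of degree at most $2N-1$ that matches $\sqrt v$ and its derivative at these values. The derivative of order $2N$ of $\sqrt v$ is negative, so the Hermite remainder formula gives $H(v)\ge\sqrt v$ for $v\ge0$. Put $M_N(u)=H(\sin^22\pi u)$. Its degree is less than $4N$, so
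\[
\int_0^1M_N=\frac1{4N}\sum_j|\sin2\pi u_j|=\frac1{2N\sin(\pi/(4N))}=\frac2\pi+\frac\pi{48N^2}+O(N^{-4}).
\]
It follows that each of the $O(N)$ Fourier coefficients of $M_N$ is within $O(N^{-2})$ of the corresponding coefficient of $|\sin2\pi u|$. The latter are absolutely summable, which gives uniform boundedness.
\end{proof}

The next lemma turns this majorant into a certificate near each point of $\Gamma_0$.

\begin{lemma}\label{lem:kink}
Let $G'\subset\Gamma_0$ be compact and $0<\eta<\frac12$. For all large $t$ and all $b\in G'$ there are $c_{[b]}\in\cF_t$, a unit vector $\be_b$ and a function $W_b:\R\to[0,\infty)$ such that
\[
|\be_b\cdot\bn(b)|\ge1-\eta,\qquad t^2\int_\R W_b\le\tfrac1{96}J(b)\|\bn(b)\|_1^2+\eta,
\]
and, for all $y\in\R^d$,
\begin{equation}\label{eq:kink}
(c^*-c_{[b]})(b+y)\le W_b(\be_b\cdot y)+C\eta\big(|y|+t^{-1}\big)+C_\eta\big(|y|^2+t^{-2}\big).
\end{equation}
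The choices are measurable in $b$, the map $b\mapsto c_{[b]}$ is bounded, and the constants do not depend on $b$.
\end{lemma}

\begin{proof}
By compactness it suffices to treat $b\in S$ near a fixed $a\in G'$, with $\be_b$ and $W_b$ independent of $b$ and $c_{[b]}$ continuous in $b$.

\emph{A rational direction.} Let $p$ be the midpoint of $\partial c^*(a)$. Choose $k\in\Z^d\setminus\{0\}$ with $\be=k/|k|$ close to $\bn(a)$, and put $v=\frac12J(a)\be$. By Proposition~\ref{prop:reg}(c), we can arrange that for all $b\in S$ near $a$,
\[
|\be\cdot\bn(b)|\ge1-\eta,\qquad J(a)\|\be\|_1^2\le J(b)\|\bn(b)\|_1^2+\eta,
\]
and that $\partial c^*(b)$ is at Hausdorff distance less than $\eta$ from the segment $[p-v,p+v]$. Then \eqref{eq:semiconcave} gives
\begin{equation}\label{eq:above}
c^*(b+y)\le c^*(b)+p\cdot y-|v\cdot y|+\eta|y|+\tfrac A2|y|^2 .
\end{equation}

\emph{Separating the minimizers.} Let $p+\theta_0(x)v$ be the point of $[p-v,p+v]$ nearest to $\nabla_\omega f(x,a)$. This defines a continuous function $\theta_0:X\to[-1,1]$. Put $\theta=T_{t_0}\theta_0$, which depends only on $x$ and satisfies $1\pm\theta\in\Sigma_{t_0}$. Fix $t_0$ so large that
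\[
|\nabla_\omega f(x,\omega)-p-\theta(x)v|<\eta
\]
when $\omega=a$ and $x$ minimizes $f(\cdot,a)$. This inequality persists for $\omega$ near $a$ and $x$ in an open neighbourhood $V$ of the set of minimizers. Consequently there is $\delta>0$ such that
\begin{equation}\label{eq:below}
f(x,b+y)-c^*(b)-(p+\theta(x)v)\cdot y\ge-\eta|y|\qquad(x\in X,\ |b-a|<\delta,\ |y|<\delta).
\end{equation}
For $x\in V$, this follows from $f(x,b)\ge c^*(b)$ and the mean value theorem. For $x\notin V$, the difference $f(x,a)-c^*(a)$ is bounded below by a positive constant, so the left side is positive for small $\delta$.

\emph{The certificate.} Put $\ell(y)=\frac1{2\pi}\sum_jp_j\sin2\pi y_j$, $\varsigma(y)=\sin(2\pi k\cdot y)$ and $\alpha=J(a)/(4\pi|k|)$. Then $|\ell(y)-p\cdot y|+|\alpha\varsigma(y)-v\cdot y|\le C_\eta|y|^2$. Define the trigonometric polynomial $g_b$ by
\[
g_b(x,b+y)=f(x,b+y)-c^*(b)-\ell(y)-\alpha\theta(x)\varsigma(y).
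\]
Its degree and norm are bounded independently of $b$ and $t$. By \eqref{eq:below} for $|y|<\delta$, and by boundedness otherwise, it is at least $-\eta|y|-C_\eta|y|^2$. So Lemma~\ref{lem:kernel}(a) and \eqref{eq:moments} give $c'_b\in\cF_t(g_b)$, continuous in $b$, with
\begin{equation}\label{eq:cprime}
c'_b(b+y)\ge-C\eta(|y|+t^{-1})-C_\eta(|y|^2+t^{-2}).
\end{equation}

Let $N=\lfloor(t-t_0)/(2\|k\|_1)\rfloor$ and $M(y)=M_N(k\cdot y)$. By the Fej\'er--Riesz theorem, the nonnegative polynomials $M_N(u)\pm\sin2\pi u$ are sums of squares of elements of $\cP^{2N}(\T)$. Hence $M\pm\varsigma\in\Sigma_{t-t_0}$, and
\[
M+\theta\varsigma=\tfrac12(1+\theta)(M+\varsigma)+\tfrac12(1-\theta)(M-\varsigma)\in\Sigma_t .
\]
Set $c_{[b]}(b+y)=c^*(b)+\ell(y)-\alpha M(y)+c'_b(b+y)$. In the variables $(x,y)$ we have $f-c_{[b]}=(g_b-c'_b)+\alpha(M+\theta\varsigma)$, so $c_{[b]}\in\cF_t$.

\emph{The error.} By \eqref{eq:above} and \eqref{eq:cprime}, inequality \eqref{eq:kink} holds with $\alpha(M-|\varsigma|)(y)$ in place of $W_b(\be\cdot y)$. This term is bounded, so it can be absorbed into $C_\eta|y|^2$ when $|k\cdot y|>\frac14$. We may therefore take
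\[
W_b(u)=\alpha\big(M_N(|k|u)-|\sin(2\pi|k|u)|\big)\,1_{\{|u|\le1/(4|k|)\}} .
\]
By Lemma~\ref{lem:major}, as $t\to\infty$,
\[
\int_\R W_b\sim\frac\alpha{2|k|}\cdot\frac\pi{48N^2}\sim\frac{J(a)\|\be\|_1^2}{96\,t^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
The functions
\begin{equation}\label{eq:envelopes}
\rho_j^+(\omega)=\sup_z\big(\rho(z)-j\dist(z,\omega)\big),\qquad\rho_j^-(\omega)=\inf_z\big(\rho(z)+j\dist(z,\omega)\big)
\end{equation}
are continuous and uniformly bounded, with $0\le\rho_j^-\le\rho\le\rho_j^+$. They converge to $\rho$ at its continuity points, so $\int\rho_j^\pm\dd\lambda\to\int\rho\dd\lambda$. The error is monotone in the weight. We may therefore assume that $\rho$ is a continuous nonnegative weight.

\emph{Parameters.} Fix $0<\epsilon<\frac12$. Since $Z$ is closed and Lebesgue-null, and $\mu(Z\setminus\Gamma_0)=0$, there are a compact set $G\subset\Gamma_0$ and $\delta>0$ with
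\[
\mu(Z^{2\delta}\setminus G)+|Z^{2\delta}|<\epsilon .
\]
Let $G'$ be a compact neighbourhood of $G$ in $\Gamma_0$. (Both are empty if $\Gamma_0$ is.) Fix also $R\ge1$ and $0<\eta<\frac12$. Put $t=(1-\epsilon)s$ and $K=K_{\epsilon s}$. For large $s$, partition $\Omega$ into
\[
\Omega_1=\Omega\setminus Z^\delta,\qquad\Omega_2=\{b+u\bn(b):b\in G',\ |u|<R/s\},\qquad\Omega_3=Z^\delta\setminus\Omega_2 .
\]
By the tubular neighbourhood theorem, $(b,u)$ are coordinates on $\Omega_2$ with Jacobian $1+o(1)$, and $\Omega_2$ contains every point at distance less than $R/s$ from $G$.

Let $\psi:\Omega\to[0,1]$ be smooth, vanish near $Z$, and equal $1$ off $Z^{\delta/2}$. The function $g=\psi c^*+(1-\psi)\min f$ is smooth and satisfies $g\le c^*$. Lemma~\ref{lem:smooth} applied to $f-g$, followed by Lemma~\ref{lem:kernel}(b), gives $c^1\in\cF_t$ with $\|c^1-g\|_\infty=O(s^{-9/4})$.

Define $c_z=c^1$ for $z\in\Omega_1$, $c_z=c_{[b]}$ for $z=b+u\bn(b)\in\Omega_2$, and $c_z=c_t^0$ for $z\in\Omega_3$. Lemma~\ref{lem:kernel}(c) combines these into an element of $\cF_s$. Hence $\cE_s\le I_1+I_2+I_3$, where
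\[
I_i=\int K(y)\int_{\Omega_i}(c^*-c_z)(z+y)\,\rho(z+y)\dd z\dd y .
\]

\emph{The smooth region.} If $z\in\Omega_1$ and $|y|\le\delta/2$, then $c^*=g$ at $z+y$. The remaining $y$ have $K$-mass $O(s^{-3})$, and the integrand is bounded. Thus $I_1=O(s^{-9/4})$.

\emph{The tube.} Apply \eqref{eq:kink} with displacement $u\bn(b)+y$. For each $y$,
\[
\int_\R W_b\big(u\,\be_b\cdot\bn(b)+\be_b\cdot y\big)\dd u\le\frac1{1-\eta}\int_\R W_b .
\]
If $\varpi$ is the modulus of continuity of $\rho$, then $\rho(z+y)\le\rho(b)+\varpi(R/s+|y|)$, and $\int K(y)\varpi(R/s+|y|)\dd y\to0$. By \eqref{eq:moments}, the other terms of \eqref{eq:kink} have $K$-average at most $C\eta(R+1/\epsilon)/s+O(s^{-2})$. They are integrated over a tube of width $2R/s$. Altogether,
\[
\limsup_{s\to\infty}s^2I_2\le\frac{\int\rho\dd\lambda}{(1-\epsilon)^2(1-\eta)}+C\eta R\,(R+1/\epsilon)\,\cH(G').
\]

\emph{The remaining region.} Let $h=R/(3s)$. For $|y|\le h$ and large $s$, we have $(\Omega_3+y)^h\subset Z^{2\delta}\setminus G$. So \eqref{eq:local} bounds the inner integral by $Cs^{-2}(\epsilon+1/R)$. The set $|y|>h$ has $K$-mass at most $C/(\epsilon R)$, and there we use $\|E_t^0\|_1\le Cs^{-2}$. Thus
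\[
s^2I_3\le C\epsilon+C/(\epsilon R).
\]

Add the three bounds and let $s\to\infty$. Then let $\eta\to0$, $R\to\infty$ and $\epsilon\to0$, in this order. This gives $\limsup s^2\cE_s\le\int\rho\dd\lambda$.
\end{proof}

\subsubsection{The exact constant: lower bound}\label{app:lower}

\begin{lemma}\label{lem:lower}
Let $c_N\in\cP^{2N}(\Omega)$ satisfy $c_N\le c^*$. Suppose that along a sequence $N\to\infty$ the measures $N^2(c^*-c_N)\dd\omega$ converge weakly to a finite measure $\beta$. Then $\beta\ge\lambda$.
\end{lemma}

\begin{proof}
Fix $a\in S$ and $\eta>0$. On a small ball $U$ around $a$, the signed distance $\tau$ to $S$ is smooth, $|\nabla\tau|=1$, and
\[
(1+\eta)^{-1}\|\bn(a)\|_1\le\|\nabla\tau\|_1\le(1+\eta)\|\bn(a)\|_1 .
\]
Let $0\le\phi\in C_c^\infty(U)$ and $\Lambda=2N(1+\eta)^2/\|\bn(a)\|_1$.

Fix an integer $j\ne0$. For $\|k\|_1\le2N$, the phases $(j\Lambda\tau+k\cdot\omega)/N$ have uniformly bounded derivatives of each order on $\supp\phi$. Their gradients have $\ell^1$ norm at least $2\eta$. The polynomial $c_N$ is bounded in $L^1$, so its $O(N^d)$ Fourier coefficients are bounded. Repeated integration by parts gives
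\begin{equation}\label{eq:osc1}
\int c_N\,\phi\cos(2\pi j\Lambda\tau)\dd\omega=O(N^{-\infty}).
\end{equation}

To treat $c^*$, put $\psi=2\nabla\phi\cdot\nabla\tau+\phi\Delta\tau$. Since $|\nabla\tau|=1$, for every $\xi>0$ we have
\[
\xi^2\phi\cos\xi\tau=-\Delta(\phi\cos\xi\tau)+\psi\,\nabla\tau\cdot\nabla(\cos\xi\tau)+(\Delta\phi)\cos\xi\tau .
\]
Integrate against $c^*$, and use \eqref{eq:laplace} together with $\tau=0$ on $S$:
\[
\xi^2\int c^*\phi\cos\xi\tau\dd\omega=\int_S\phi J\dd\cH+\int\big[w\phi-\operatorname{div}(c^*\psi\nabla\tau)+c^*\Delta\phi\big]\cos\xi\tau\dd\omega .
\]
The bracket is an integrable function that does not depend on $\xi$. By the coarea formula and the Riemann--Lebesgue lemma,
\begin{equation}\label{eq:osc2}
\lim_{\xi\to\infty}\xi^2\int c^*\phi\cos\xi\tau\dd\omega=\int_S\phi J\dd\cH .
\end{equation}

Nonnegativity of the Fej\'er kernel, shifted by half a period, gives
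\[
1\ge2\sum_{j=1}^L\Big(1-\frac j{L+1}\Big)(-1)^{j+1}\cos(2\pi j\Lambda\tau).
\]
Multiply by $N^2(c^*-c_N)\phi\ge0$ and integrate. Let $N\to\infty$, using \eqref{eq:osc1} and \eqref{eq:osc2}, and then let $L\to\infty$. Since $2\sum_{j\ge1}(-1)^{j+1}(2\pi j)^{-2}=\frac1{24}$, we obtain
\[
\int\phi\dd\beta\ge\frac{\|\bn(a)\|_1^2}{96(1+\eta)^4}\int_S\phi J\dd\cH\ge(1+\eta)^{-6}\int\phi\dd\lambda .
\]
Countably many such balls cover $S$, so $\beta\ge(1+\eta)^{-6}\lambda$. Let $\eta\to0$.
\end{proof}

A good lower bound for $\nu$ may be very large in absolute value where $\rho$ is small, so Lemma~\ref{lem:lower} does not apply to it directly. We control this with the Remez inequality. For $0<\delta<1$ there is a finite $\vartheta_d(\delta)$, tending to $0$ with $\delta$, such that
\begin{equation}\label{eq:remez}
c\in\cP^N(\T^d),\quad\big|\{|c|>1\}\big|\le\delta\quad\Longrightarrow\quad\|c\|_\infty\le e^{\vartheta_d(\delta)N}.
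\end{equation}
For $d=1$ this holds with $\vartheta_1(\delta)=2\operatorname{arccosh}\sec(\pi\delta/2)$ \cite{TY}. For $d>1$, consider the lines in the first coordinate direction. Those on which $\{|c|>1\}$ has measure above $\sqrt\delta$ form a family of measure at most $\sqrt\delta$. By induction we can take $\vartheta_d(\delta)=\vartheta_1(\sqrt\delta)+\vartheta_{d-1}(\sqrt\delta)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
Let $\ell=\liminf s^2\cE_s^{\rm pol}$, which is finite by Theorem~\ref{thm:rates}(i). Along a subsequence, choose $c_s\in\cP^{2s}(\Omega)$ with $E_s=c^*-c_s\ge0$ and $s^2\int E_s\rho\to\ell$. Then $\int|c_s|\rho$ is bounded, so
\[
\big|\{|c_s|>s\}\big|\le\big|\{\rho\le s^{-1/2}\}\big|+O(s^{-1/2})\longrightarrow\big|\{\rho=0\}\big|<1 .
\]
By \eqref{eq:remez}, $\|E_s\|_\infty\le e^{O(s)}$. If $\rho>0$ almost everywhere, then $\|E_s\|_\infty\le e^{o(s)}$.

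With $\rho_j^-$ from \eqref{eq:envelopes}, fix $j$ and put $\phi=\max\{\rho_j^--2/j,0\}$ and $B=\supp\phi$. Choose $h>0$ such that $\rho\ge1/j$ on $B^{2h}$. For $\epsilon>0$ let $L=\lfloor2\epsilon s/d\rfloor$, and let $V$ be the probability density proportional to $\prod_i\cos^{2L}(\pi y_i)$. It lies in $\cP^{2\epsilon s}$, and its mass outside $\{|y|\le h\}$ is at most
\[
\zeta_s=(2L+1)^de^{-\pi^2Lh^2}.
\]
Fix $\epsilon$ such that $s^2\zeta_s\|E_s\|_\infty\to0$. Every sufficiently large $\epsilon$ has this property. If $\rho>0$ almost everywhere, every $\epsilon>0$ has it.

The polynomial $\chi=V*1_{B^h}$ takes values in $[0,1]$. It satisfies $\chi\le\zeta_s$ off $B^{2h}$ and $1-\chi\le\zeta_s$ on $B$. Put $\tilde c_s=\chi c_s+(1-\chi)c_s^0\in\cP^{2(1+\epsilon)s}$. Then $c^*-\tilde c_s=\chi E_s+(1-\chi)E_s^0\ge0$, and
\[
s^2\int(c^*-\tilde c_s)\le j\ell+C+o(1),\qquad s^2\int\phi\,(c^*-\tilde c_s)\le\ell+o(1).
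\]
The first bound lets us pass to a weakly convergent subsequence and apply Lemma~\ref{lem:lower} with $N=(1+\epsilon)s$. The second bound then gives
\[
\int\phi\dd\lambda\le(1+\epsilon)^2\ell .
\]
As $j\to\infty$, the left side tends to $I(f,\rho)$. If $I(f,\rho)>0$, one large value of $j$ shows that $\ell>0$. If $\rho>0$ almost everywhere, we let $\epsilon\to0$ and then $j\to\infty$ to get $\ell\ge I(f,\rho)$. Together with $\cE_s^{\rm pol}\le\cE_s$ and the upper bound, this proves the theorem.
\end{proof}

\subsubsection{Convergence at an exponential rate}\label{app:exp}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
The minimizer $x^*:\Omega\to X$ is continuous by uniqueness, and real-analytic by the implicit function theorem. So $F(y,\omega)=f(x^*(\omega)+y,\omega)-c^*(\omega)$ is a trigonometric polynomial in $y$ whose coefficients are analytic on $\Omega$. Put $a_j=\sin2\pi y_j$, $b_j=1-\cos2\pi y_j$ and $v=(a,b)\in\R^{2n}$. Then $2b_j=a_j^2+b_j^2$, and $v$ vanishes only at $y=0$.

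Write $F$ as a polynomial in $v$ with analytic coefficients. It has no constant term and no term linear in $a$, since $F$ and $\nabla_yF$ vanish at $y=0$. Replace each linear term $b_j$ by $(a_j^2+b_j^2)/2$. This gives $F=v^TB_0v$, with $B_0(y,\omega)$ symmetric and analytic. At $y=0$, the block of $B_0$ corresponding to $a$ equals $\nabla_x^2f/(8\pi^2)\succ0$.

The matrices
\[
B_1=\operatorname{diag}(-b_1,\dots,-b_n,\,2-b_1,\dots,2-b_n),\qquad B_2=|v|^2\,\mathrm{Id}-vv^T\succcurlyeq0
\]
satisfy $v^TB_1v=v^TB_2v=0$. For large $L_1$, the matrix $B_0+L_1B_1$ is positive definite on $\{y=0\}$, and hence on an open neighbourhood of this set. On the compact complement, the kernel of $B_2$ is spanned by $v$, and $v^T(B_0+L_1B_1)v=F>0$. By compactness, $B=B_0+L_1B_1+L_2B_2$ is positive definite everywhere for large $L_2$.

The square root $B^{1/2}$ is then analytic. Substituting $y=x-x^*(\omega)$ in $F=|B^{1/2}v|^2$ writes $f-c^*$ as a sum of $2n$ squares of analytic functions on $X\times\Omega$. Truncating their Fourier series to $\cP^{\gamma s}$ produces a uniform error $O(e^{-\kappa s})$ for some $\kappa>0$. Lemma~\ref{lem:kernel}(b) with $g=c^*$ completes the proof.
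\end{proof}

\end{document}
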